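\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\setlist[enumerate]{label=(\roman*)}

\title{On the Exact One-dimensional Global Minimizers of the Ternary Ohta--Kawasaki Free Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

We determine one-dimensional global minimizers of the sharp interface ternary Ohta--Kawasaki free energy. Ren and Wei conjectured that they are cyclic. Xu and Du found noncyclic competitors that beat the evenly spaced cyclic pattern, and proposed phase diagrams based on finitely many candidates. Here we minimize over all configurations. When two species play symmetric roles, we prove a sharp lower bound for every non-degenerate admissible interaction matrix. Under strict triangle inequalities for the tensions, and for a strong long range term, every minimizer is exactly periodic and belongs to an infinite family $ACBC$, $ABC$, $ABACBABC$, $ABABC,\dots$, with explicit layer widths and an explicit selection rule. Each member of the family, including the cyclic one, is the ground state on an open set of the full parameter space. For the matrix derived by Nakazawa and Ohta and for equal tensions, we prove that the ground state is $ABCB$ at every composition.

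\section{Introduction}

A melt of triblock copolymers contains three species $A$, $B$ and $C$, which repel one another but are tied together by chemical bonds. The simplest structure that it forms is a stack of flat layers. With two species the layers would have to alternate. With three, their order is an unknown of the problem.

In the strong segregation limit, such stacks are described by the ternary Ohta--Kawasaki (O--K) free energy \cite{OK,NO,RW1,RW2}. A \emph{configuration} is a partition of the circle $\mathbb R/\mathbb Z$ into finite unions of intervals $\Omega_1,\Omega_2,\Omega_3$, occupied by $A,B,C$, with $|\Omega_i|=\omega_i>0$. The maximal intervals are called layers. The free energy is
\begin{equation}\label{J}
J=\sum_{i<j}c_{ij}N_{ij}+\gamma\sum_{i,j=1}^3\frac{f_{ij}}{\omega_i\omega_j}\int_0^1\!\!\int_0^1\big(\mathbf 1_{\Omega_i}(x)-\omega_i\big)G(x,y)\big(\mathbf 1_{\Omega_j}(y)-\omega_j\big)\,dx\,dy .
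\end{equation}
Here $N_{ij}$ counts the interfaces between $\Omega_i$ and $\Omega_j$, $G$ is the periodic Green's function of $-d^2/dx^2$, and $\gamma>0$. The tensions $c_{ij}>0$ satisfy the triangle inequalities, so that minimizers exist by the direct method. The matrix $[f_{ij}]$ is admissible in the sense of \cite{XD} and non-degenerate: it is symmetric and positive semi-definite, with kernel spanned by $[1,1,1]^{\rm T}$. We write $\pi=(\{\omega_i\},\{c_{ij}\},[f_{ij}])$ for the parameters other than $\gamma$, and $(a,b,c)=(\omega_1,\omega_2,\omega_3)$.

Ren and Wei conjectured, for their choice of $[f_{ij}]$, that global minimizers have the cyclic pattern $ABC\cdots ABC$ \cite[Conjecture 4.10]{RW2}. Xu and Du \cite[Proposition 3.1]{XD} showed that for some parameters and large $\gamma$, repetitions of $ABAC$ have lower energy than evenly spaced repetitions of $ABC$. They also computed phase diagrams from 19 candidate repetends. These comparisons do not identify a global minimizer, and they leave open whether minimizers are periodic.

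In this work we answer these questions in three settings. First, we solve the problem for large $\gamma$ whenever two species are interchangeable and the triangle inequalities are strict (Theorem \ref{main}). Second, we show that the resulting phases persist, with exact periodicity, under all small perturbations of the parameters (Theorem \ref{open}). In particular, for large $\gamma$ the conclusion of the Ren--Wei conjecture holds on one open set and fails on another. Third, for the Nakazawa--Ohta matrix we find the minimizers at all volume fractions, symmetric or not (Theorem \ref{NOthm}).

Section \ref{background} reviews earlier work, and Section \ref{results} states the theorems. Section \ref{polygon} rewrites $J$ as an energy of planar polygons. We prove the lower bound in Section \ref{lower} and periodicity in Section \ref{periodic}. Section \ref{phase} treats the two matrices that come from polymer physics, and Section \ref{discussion} lists what remains open. Appendix \ref{app} contains two elementary inequalities.

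\section{Background and related studies}\label{background}

\subsection{Binary systems}

For two species, periodicity of 1-D minimizers goes back to M\"uller \cite{Mu} and Ren and Wei \cite{RW0}; see also \cite{GLL,FL}. We borrow from this literature the strategy of cutting a configuration at zeros of the electric field and estimating the pieces separately. More recently, Reggiani \cite{Re} proved that lamellae of optimal width are global minimizers at equal volume fractions in dimensions two to seven, on compatible domains; see also \cite{Cal}. The order of the layers is not an issue in these works.

\subsection{Ternary systems}

Two matrices have been derived for triblock copolymers. In the normalization of \cite[Section 5.1]{XD}, that of Ren and Wei \cite{RW1} is
\begin{equation}\label{RW}
[f_{ij}]=\frac{3}{4(ab+bc+ca)}\begin{bmatrix}b+c&-c&-b\\-c&a+c&-a\\-b&-a&a+b\end{bmatrix},
\end{equation}
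and that of Nakazawa and Ohta \cite{NO} is
\begin{equation}\label{NO}
[f_{ij}]=\frac{3}{3-2(a+c)-(a-c)^2}\begin{bmatrix}2b+2c&-2c-3b&b\\-2c-3b&2+4b&-2a-3b\\b&-2a-3b&2a+2b\end{bmatrix}.
\end{equation}
Ren and Wei \cite{RW2} proved that evenly spaced cyclic patterns are local minimizers. Global minimizers in the 2-D droplet regime are studied in \cite{ABLW1,ABLW2}.

The closest 1-D global result is that of van Gennip and Peletier \cite{GP}, which builds on Choksi and Ren \cite{CR}. It concerns the degenerate matrix of a copolymer--homopolymer blend, for which a single cluster of alternating $A$ and $B$ layers is optimal. Clusters with equal inner layers and thinner outer layers already appear there. In the non-degenerate problem the number of clusters grows with $\gamma$, and they interact through the $C$ layers. The first five repetends of our family are among the numerical candidates of \cite{XD}. We know of no published proof that any of them is a global minimizer for large $\gamma$.

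\section{Global minimizers in 1-D}\label{results}

We call $\pi$ \emph{symmetric} if $\omega_1=\omega_2$, $c_{13}=c_{23}$ and $f_{11}=f_{22}$. In that case we define the positive numbers
\begin{equation}\label{par}
\theta=\frac c{2a},\qquad \kappa=\frac{f_{11}+f_{12}}{2a(f_{11}-f_{12})},\qquad L=\Big(\frac{\gamma a(f_{11}-f_{12})}2\Big)^{1/3}.
\end{equation}
For integers $m\ge1$, with $n=m-1$, we set
\begin{equation}\label{em}
\rho_m=\frac1{1+n^2\theta+n\sqrt{1+2\theta+n^2\theta^2}},\quad
e_m=\kappa+(1+\theta)\rho_m^2+2\theta\rho_m,\quad
\sigma_m=2c_{13}+nc_{12}.
\end{equation}
We also put $\tau_m=(1-\rho_m)/n$ for $m\ge2$, and $\tau_1=0$. Let $\M$ be the set of $m\ge1$ that minimize $\sigma_m^2e_m$. It is finite and nonempty, since $e_m>\kappa$ and $\sigma_m\to\infty$.

\begin{definition}
A \emph{cluster} is a maximal string of $A$ and $B$ layers. For $mr$ even, $\Sigma_{m,r}$ is the configuration with $r$ clusters of $m$ layers each, separated by $C$ layers of width $c/r$, in which $A$ and $B$ alternate once the $C$ layers are deleted. If $m=1$, each cluster has width $2a/r$. If $m\ge2$, its two outer layers have width $a(\rho_m+\tau_m)/r$ and its inner layers have width $2a\tau_m/r$. The repetend of $\Sigma_{m,r}$ is denoted by $W_m$:
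\[
W_1=ACBC,\quad W_2=ABC,\quad W_3=ABACBABC,\quad W_4=ABABC,\quad\dots
\]
\end{definition}

\begin{theorem}\label{main}
Let $\pi$ be symmetric. Then
\begin{equation}\label{JS}
J(\Sigma_{m,r})=\sigma_mr+\frac{2e_mL^3}{3r^2},
\end{equation}
and the following statements hold.
\begin{enumerate}
\item For every $\gamma>0$, every configuration satisfies $J\ge\big(\frac92\min_m\sigma_m^2e_m\big)^{1/3}L$. Equality holds for $\Sigma_{m,r}$ if $m\in\M$ and $3\sigma_mr^3=4e_mL^3$.
\item If $c_{12}<2c_{13}$, there is $\gamma_0$ such that for all $\gamma\ge\gamma_0$ the global minimizers of $J$ are, up to translation and reflection, exactly those $\Sigma_{m,r}$ with $m\in\M$ for which \eqref{JS} is smallest.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{open}
Let $\pi_0$ be symmetric with $c_{12}<2c_{13}$. There are a neighborhood $\mathcal U$ of $\pi_0$ in the space of all parameters and a number $\gamma_0$ with the following property. For $\pi\in\mathcal U$ and $\gamma\ge\gamma_0$, every global minimizer consists, up to translation and reflection, of identical copies of one period with pattern $W_m$, for some $m\in\M(\pi_0)$.
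\end{theorem}

\begin{theorem}\label{NOthm}
Let $[f_{ij}]$ be given by \eqref{NO}, with arbitrary volume fractions, and let $c_{12}=c_{23}\le c_{13}$. For all sufficiently large $\gamma$,
\[
\min J=\min_{n\in\mathbb N}\Big(4c_{12}n+\frac\gamma{4n^2}\Big).
\]
The global minimizers are exactly the $n$-fold repetitions of $ABCB$ with widths $\frac an,\frac b{2n},\frac cn,\frac b{2n}$, for an optimal $n$. If $c_{13}=2c_{12}$, this holds for every $\gamma>0$.
\end{theorem}

\section{Polygon representation of the free energy}\label{polygon}

Let $s_i$ be the periodic function with zero mean and $s_i'=\mathbf 1_{\Omega_i}/\omega_i-1$. Integrating by parts as in \cite[Appendix D]{XD}, we find that the long range term of \eqref{J} equals
\begin{equation}\label{field}
\gamma\int_0^1\vec s^{\,\rm T}[f_{ij}]\,\vec s\,dx,\qquad \vec s=[s_1,s_2,s_3]^{\rm T}.
\end{equation}
Throughout Sections \ref{polygon}--\ref{periodic} we fix a symmetric $\pi_0$. The quantities in \eqref{par} and \eqref{em} always refer to $\pi_0$, even when $J$ is taken with other parameters $\pi$. Put
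\[
t=L(s_1+s_2-2s_3),\qquad z=L(s_1-s_2).
\]
As $x$ goes around the circle, $(t,z)$ traces a closed polygon. Layers of types $A$, $B$ and $C$ become edges with directions $(1,1)$, $(1,-1)$ and $(-1,0)$. All paths below are made of such edges. For a path, $M$ denotes the total increase of $t$ along its $A$ and $B$ edges, and $S_\pi$ the sum of the tensions at its vertices. The polygon of a configuration has $M=2L$.

\begin{lemma}\label{rep}
There are positive definite quadratic forms $Q_i^\pi(t,z)$, continuous in $\pi$ and independent of $\gamma$, such that
\[
J=S_\pi+E_\pi,\qquad E_\pi=\sum_{i=1}^3\int_{\text{edges of type }i}Q_i^\pi\,|dt| .
\]
Every closed polygon with $M=2L$ is a translate of the polygon of a configuration, and this configuration has $J\le S_\pi+E_\pi$. On a path that starts and ends at the same value of $t$,
\begin{equation}\label{E}
E_{\pi_0}=\int_{A,B}(\kappa t^2+z^2)\,dt+\theta\int_Cz^2\,|dt| .
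\end{equation}
\end{lemma}

\begin{proof}
The integrand of \eqref{field} is a positive definite form in $(t,z)/L$. On the three types of edges, $dx$ equals $\omega_1\,dt/L$, $\omega_2\,dt/L$ and $\omega_3\,|dt|/(2L)$. Since $\gamma/L^3$ is constant, the first claim follows. The same relations turn a closed polygon with $M=2L$ into a configuration with the right volumes. Among its translates, the one with zero mean minimizes $E_\pi$.

For $\pi_0$ the integrand is $\big[(f_{11}+f_{12})t^2+(f_{11}-f_{12})z^2\big]/(2L^2)$. Now \eqref{E} follows from $\int_Ct^2|dt|=\int_{A,B}t^2dt$ and $a+c/2=1/2$.
\end{proof}

We write $S,E$ for $S_{\pi_0},E_{\pi_0}$, and define the \emph{excess} of a path by
\[
\X=S+E-\Lambda M,\qquad\text{where}\quad\Lambda=\Big(\frac9{16}\min_m\sigma_m^2e_m\Big)^{1/3}.
\]

The function $t$ of a configuration takes both signs and decreases only on $C$ edges. We cut the polygon at $t=0$ on each $C$ edge that runs from $t\ge0$ to $t<0$, and call the pieces \emph{blocks}. Each vertex is counted with the cluster it belongs to, so a cluster of $m$ layers contributes $\sigma_m$ to $S$. A block has exactly one \emph{central} cluster, which starts at $t<0$ and ends at $t\ge0$. Its other clusters are called \emph{side} clusters. Those before the central one lie in $\{t<0\}$, and those after it lie in $\{t\ge0\}$.

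A \emph{regular block} of order $m$ and size $T$ has a single cluster of $m$ edges, running from $t=-T$ to $t=T$. Each of these edges crosses $z=0$, the two ends of the cluster have $|z|=\rho_mT$, and its inner vertices have $|z|=\tau_mT$. There are two such blocks, exchanged by $z\mapsto-z$.

\begin{lemma}\label{emin}
If $\zeta,h\ge0$ and $T=\zeta+(m-1)h$, then
\[
\kappa T^3+\zeta^3+3\theta T\zeta^2+(m-1)h^3\ge e_mT^3,
\]
with equality exactly when $\zeta=\rho_mT$. A regular block has $E=\frac23e_mT^3$, and \eqref{JS} holds.
\end{lemma}

\begin{proof}
The inequality is an identity for $m=1$. For $m\ge2$ and $T=1$, the left side is strictly convex in $\zeta$. It is stationary when $h^2=\zeta^2+2\theta\zeta$, which means $\zeta=\rho_m$ and $h=\tau_m$, and its value there is $e_m$. By \eqref{E}, the energy of a regular block is $2/3$ times the left side.

The closed polygon formed by $r$ regular blocks of size $L/r$ represents $\Sigma_{m,r}$, so it remains to check that it has zero mean. This is clear for $t$, and also for $z$ if $m$ is odd. For even $m$, the mean of $z$ is proportional to $\tau_m^2-\rho_m^2-2\theta\rho_m=0$.
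\end{proof}

By the choice of $\Lambda$,
\begin{equation}\label{Lam}
\sigma_m+\tfrac23e_mT^3-2\Lambda T\ge0\qquad(m\ge1,\ T\ge0),
\end{equation}
with equality exactly when $m\in\M$ and $T=T_m:=\sqrt{\Lambda/e_m}$. The corresponding regular blocks are called \emph{ideal}. We put $\zeta_m=\rho_mT_m$ and $h_m=\tau_mT_m$. The numbers $\zeta_m$ are distinct, because $\rho_m$ is strictly decreasing and $\Lambda/\zeta_m^2=\kappa/\rho_m^2+2\theta/\rho_m+1+\theta$.

The next lemma is an instance of the bathtub principle.

\begin{lemma}\label{zig}
Consider a cluster with at most $m$ edges, along which $t$ increases by $M$ and $z$ goes from $z_0$ to $z_1$. There is $h\ge0$ such that the numbers $\eta_i=\min\{h,|z_i|\}$ satisfy
\[
M=\eta_0+\eta_1+2(m-1)h,\qquad \int z^2\,dt\ge\tfrac13\big(\eta_0^3+\eta_1^3+2(m-1)h^3\big).
\]
Equality implies $|z|\le h$ on the cluster.
\end{lemma}

\begin{proof}
Let $N(s)$ be the number of points of the cluster with $|z|=s$. Each component of $\{|z|>s\}$ contains an end or an inner vertex. Hence, for almost every $s>0$,
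\[
N(s)\le\bar N(s):=2(m-1)+\mathbf 1_{s<|z_0|}+\mathbf 1_{s<|z_1|}.
\]
Since $\int N=M$, we can choose $h$ with $\int_0^h\bar N=M$. Then
\[
\int z^2dt-\int_0^hs^2\bar N\,ds=\int_0^\infty(s^2-h^2)\big(N-\bar N\mathbf 1_{s<h}\big)\,ds .
\]
The last integrand is nonnegative, and it is positive wherever $s>h$ and $N(s)>0$.
\end{proof}

\section{Sharp lower bound}\label{lower}

Let $\delta_0=c_{13}-c_{12}/2\ge0$, so that $\sigma_m=\frac12\sigma_{2m}+\delta_0$. For $P=(T,\zeta)$ put
\[
\Phi(P)=\frac\kappa3T^3+\frac13\zeta^3+\theta T\zeta^2-\Lambda T .
\]
This is the part of the excess that we attribute to one end of a cluster. The function $\Phi$ need not be convex, and we shall use the triangle inequality $\delta_0\ge0$ in place of convexity.

\subsection{Blocks with one cluster}

Let $K_m$ be the set of $(P,P',h)=(T,\zeta,T',\zeta',h)\in[0,\infty)^5$ such that
\[
T+T'=\zeta+\zeta'+2(m-1)h .
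\]
When $m=1$, the variable $h$ plays no role and is ignored. Define
\[
F_m(P,P',h)=\sigma_m+\Phi(P)+\Phi(P')+\tfrac23(m-1)h^3 .
\]

\begin{lemma}\label{one}
We have $F_m\ge0$ on $K_m$. If $\delta_0>0$, then $F_m$ vanishes only when $m\in\M$, $P=P'=P_m:=(T_m,\zeta_m)$ and $h=h_m$. Moreover, in that case $D^2\Phi(P_m)$ is positive definite.
\end{lemma}

\begin{proof}
If $P=P'$, then $F_m\ge0$ by Lemma \ref{emin} and \eqref{Lam}, with equality only in the stated case.

Suppose next that $T'=0$, and define $\tilde h$ by $(2m-1)\tilde h=\zeta'+2(m-1)h$. Then $(P,P,\tilde h)\in K_{2m}$, and the convexity of the cube gives
\[
F_m(P,P',h)\ge\delta_0+\tfrac12F_{2m}(P,P,\tilde h)\ge\delta_0 .
\]
The same bound holds if $T=0$.

Now take a minimizer of the coercive function $F_m$. If $T,T'>0$, then $\zeta,\zeta'>0$. Indeed, if $\zeta=0$, then $\zeta'$ or $(m-1)h$ is positive, and transferring a small amount from it to $\zeta$ lowers $F_m$ at first order.

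Assume $T,T'>0$ and $P\ne P'$, and write $P=\bar P+Y$, $P'=\bar P-Y$. Since $\Phi$ is a cubic polynomial,
\begin{equation}\label{cubic}
F_m(\bar P+sY,\bar P-sY,h)=F_m(\bar P,\bar P,h)+s^2D^2\Phi(\bar P)[Y,Y].
\end{equation}
This function of $s$ has an interior minimum at $s=1$, so it is constant. Increase $s$ until a coordinate of $\bar P\pm sY$ first vanishes. We obtain another minimizer, which has $TT'=0$ by the previous paragraph. Thus either every minimizer has $P=P'$, or $\min F_m\ge\delta_0$. This proves the first two claims. The last one follows from \eqref{cubic} with $\bar P=P_m$ and small $Y\neq0$.
\end{proof}

\subsection{Blocks with several clusters}

A side cluster cannot be estimated on its own, because the $C$ edge at its inner end does not reach $t=0$. We relax the problem so that side clusters can be removed one at a time.

\begin{definition}
A \emph{skeleton} consists of an integer $m\ge1$, a point $(P,P',h)\in K_m$, and two finite, possibly empty, sequences of \emph{links}, attached to $P$ and to $P'$. A link consists of an integer $k\ge1$ and numbers $V,T,\zeta,h\ge0$ with
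\[
T=V+\zeta+(2k-1)h,\qquad V\le U .
\]
Here $(U,\eta)$ is the \emph{preceding end}: it is $P$ or $P'$ for the first link of a sequence, and otherwise the pair $(T,\zeta)$ of the previous link. The cost of the link is
\begin{equation}\label{link}
H=\tfrac12\sigma_{2k}+\Phi(T,\zeta)+\tfrac{2k-1}3h^3-\Big(\frac\kappa3V^3+\theta V\eta^2-\Lambda V\Big).
\end{equation}
The cost of the skeleton is $F_m(P,P',h)$ plus the costs of all its links.
\end{definition}

\begin{lemma}\label{relax}
For every block with $j$ side clusters, there is a skeleton with $j$ links whose cost is at most $\X-j\delta_0$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{zig} to every cluster. The central cluster runs from $t=-T'$ to $t=T$ and yields a point of $K_m$.

Consider a side cluster with $k$ edges, on which $|t|$ ranges over $[V,T]$. Let $\zeta$ be the number given by Lemma \ref{zig} at its outer end, where $|t|=T$. Replace the number at its inner end and the $2(k-1)$ copies of $h$ by $2k-1$ copies of their mean. This does not increase the sum of cubes, and it defines a link. The cluster has tension $\frac12\sigma_{2k}+\delta_0$ and contributes $\frac\kappa3(T^3-V^3)-\Lambda(T-V)$ to the terms of $\X$ that involve only $t$.

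The $C$ edge at the inner end of this cluster has length $U-V$. It touches the preceding end, so $|z|\ge\eta$ on it, and its energy is at least $\theta(U-V)\eta^2$. Similarly, each of the two $C$ pieces that reach $t=0$ has energy at least $\theta T\zeta^2$, where $(T,\zeta)$ is the adjacent end. Summing these bounds proves the lemma.
\end{proof}

\begin{proposition}\label{skel}
Every skeleton has nonnegative cost. Consequently, every block with $j$ side clusters satisfies $\X\ge j\delta_0$.
\end{proposition}

\begin{proof}
We use induction on the number of links, starting from Lemma \ref{one}. Fix all the integers of the skeleton. The terms containing $\kappa$ or $\theta$ have a nonnegative sum, so the cost is coercive in the variables $\zeta$ and $h$. These variables bound all the others. Hence we may assume that the skeleton minimizes the cost.

Let $(k,V,T,\zeta,h)$ be the last link of a nonempty sequence, let $(U,\eta)$ be the preceding end, and put $D=U-V$.

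\emph{Case 1: $V=0$.} Then $H=\frac12F_{2k}\big((T,\zeta),(T,\zeta),h\big)\ge0$. We delete the link and apply the induction hypothesis.

\emph{Case 2: $D=0$.} Then
\[
\Phi(U,\eta)+H=\tfrac12\sigma_{2k}+\Phi(T,\zeta)+\tfrac13\big(\eta^3+(2k-1)h^3\big).
\]
We merge the link with its predecessor, which is a link or the central part. The integer of the predecessor increases by $k$, and its end $(U,\eta)$ becomes $(T,\zeta)$. Its new value of $h$ is the mean of its old copies of $h$, of $\eta$, and of the $2k-1$ copies of $h$ in the link. The constraints are preserved. The cost does not increase, by the convexity of the cube and because $kc_{12}\le\frac12\sigma_{2k}$. The induction hypothesis applies again.

\emph{Case 3: $V>0$ and $D>0$.} We regard $T$ as a function of $V,\zeta,h$, and put $\mu=\kappa T^2+\theta\zeta^2$. Varying $V$ gives
\begin{equation}\label{ELV}
\kappa(T^2-V^2)=\theta(\eta^2-\zeta^2).
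\end{equation}
Varying $\zeta$ and $h$ gives
\[
\mu+\zeta^2+2\theta T\zeta\ge\Lambda,\qquad\mu+h^2\ge\Lambda,
\]
with equality when $\zeta>0$ and when $h>0$, respectively.

If $\zeta=h=0$, then $T=V$, and $\eta=0$ by \eqref{ELV}. So $H=\frac12\sigma_{2k}>0$, and we delete the link. Otherwise $\mu<\Lambda$, which forces both $\zeta$ and $h$ to be positive. We show that this cannot happen at a minimizer.

We have $h^2=\zeta^2+2\theta T\zeta=\Lambda-\mu$, and $\eta>\zeta>0$ by \eqref{ELV}. Changing $U$ and $\eta$ by the same amount preserves the constraint of the predecessor. This variation gives $\kappa U^2+\theta\eta^2+\eta^2+2\theta D\eta=\Lambda$. Since $\mu=\kappa V^2+\theta\eta^2$, it follows that
\begin{equation}\label{ELh}
\zeta^2+2\theta T\zeta=h^2=\eta^2+2\theta D\eta+\kappa(U^2-V^2).
\end{equation}
In particular $h>\eta$, so $T-V>\eta+\zeta$. By \eqref{ELV}, $\kappa(\eta+\zeta)^2<\theta(\eta^2-\zeta^2)$, and therefore $\kappa<\theta$.

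Put $\alpha=(T+V)/(\eta-\zeta)$, and consider the variation
\[
(U,\eta,V,T,\zeta)+\epsilon\,(1,\,1,\,1+\alpha,\,\alpha,\,-1),
\]
with all other variables fixed. It is admissible for small $|\epsilon|$. Up to affine terms, the part of the cost that changes is
\[
\tfrac\kappa3(U^3-V^3+T^3)+\tfrac13(\eta^3+\zeta^3)+\theta(D\eta^2+T\zeta^2).
\]
The coefficient of $\epsilon^2$ is thus
\[
Z=\kappa\big[D-2\alpha V+\alpha^2(T-V)\big]+\eta+\zeta+\theta(D+T)-2\theta\alpha(\eta+\zeta).
\]
By \eqref{ELV}, $\kappa\alpha(T-V)=\theta(\eta+\zeta)$. By \eqref{ELh}, $\eta^2-\zeta^2\le2\theta(T\zeta-D\eta)$. Dropping negative multiples of $V$, we obtain
\begin{align*}
(\eta-\zeta)Z&\le\kappa D(\eta-\zeta)+2\theta(T\zeta-D\eta)+\theta(D+T)(\eta-\zeta)-\theta T(\eta+\zeta)\\
&=D\big[\kappa(\eta-\zeta)-\theta(\eta+\zeta)\big]<0 .
\end{align*}
This contradicts minimality and completes the induction. The bound for blocks follows from Lemma \ref{relax}.
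\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Summing over the blocks gives $J-2\Lambda L\ge0$, which is the stated bound. The condition $3\sigma_mr^3=4e_mL^3$ with $m\in\M$ says that $L/r=T_m$. In that case all the blocks of $\Sigma_{m,r}$ are ideal and have zero excess.
\end{proof}

\section{Exact periodicity}\label{periodic}

In this section $\delta_0>0$. We follow the familiar scheme of a Peierls argument: a defect costs a fixed amount of energy, and in the absence of defects the problem is convex. A block is \emph{$\epsilon$-close} to an ideal block if it has the same sequence of edge types and the coordinates of corresponding vertices differ by at most $\epsilon$.

\begin{lemma}\label{gap}\leavevmode
\begin{enumerate}
\item There is $C_0$ such that every block satisfies $S+E+M\le C_0(1+\X)$.
\item For every $\epsilon>0$ there is $\delta>0$ such that every block with $\X<\delta$ is $\epsilon$-close to an ideal block.
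\item On the blocks sufficiently close to a given ideal block, $E$ has a positive definite Hessian as a function of the vertices.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On each cluster, $\int(\frac\kappa2t^2-\Lambda-1)\,dt$ is bounded below by a constant. So a block with $j$ side clusters has $S+\frac12E+M\le\X+O(j+1)$, and $j\le\X/\delta_0$.

(ii) Consider a sequence of blocks with $\X\to0$. Eventually they have a single cluster. By (i), the number of edges, $E$ and $M$ are bounded. Also $M$ is bounded away from zero, because $\Lambda M\ge S-\X$. Since $z$ is $1$-Lipschitz in $t$ and $\int z^2dt\le E$, the vertices are bounded as well. A subsequence therefore converges to a block with zero excess and $m$ cluster edges, some of which might have length zero.

By Lemma \ref{one}, $m\in\M$, the data of the limit are $(P_m,P_m,h_m)$, and equality holds in Lemma \ref{zig}. Thus $|z|=\zeta_m$ at both ends of the cluster, and $t$ increases by $2T_m$ along it. If $m=1$, then $T_1=\zeta_1$ and the block is ideal. If $m\ge2$, then $|z|\le h_m$. So $t$ increases by at most $\zeta_m+h_m$ on each outer edge and by at most $2h_m$ on each inner edge. These bounds add up to $2T_m$. Hence all of them are attained, and the block is ideal.

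(iii) Such a block has affine coordinates $P,P',y_1,\dots,y_{m-1}$, subject to $T+T'=\zeta+\zeta'+2\sum y_k$. Here $P,P'$ are the values of $(|t|,|z|)$ at the ends of the cluster, and $y_k$ are the values of $|z|$ at its inner vertices. In these coordinates,
\begin{equation}\label{good}
E-\Lambda M=\Phi(P)+\Phi(P')+\tfrac23\textstyle\sum_ky_k^3 .
\end{equation}
The claim follows from Lemma \ref{one} and from $h_m>0$ for $m\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{open}]
Fix a small $\epsilon>0$. Call a block \emph{good} if it is $\epsilon$-close to an ideal block, and \emph{bad} otherwise. We take $\epsilon$ so small that the edges of good blocks do not degenerate, that Lemma \ref{gap}(iii) applies to them, and that $\Phi$ is strictly convex within distance $\epsilon$ of each $P_m$ in each coordinate. We also require the intervals of radius $\epsilon$ about the points $\pm\zeta_m$, $m\in\M$, to be disjoint. Let $\delta$ be given by Lemma \ref{gap}(ii).

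Consecutive blocks share the value of $z$ at their junction. So consecutive good blocks have the same order $m$, and the sign of $z$ forces them to follow the pattern $W_m$.

Given $\nu>0$, Lemma \ref{rep} allows us to choose $\mathcal U$ so that
\[
|S_\pi-S|\le\nu S,\qquad|E_\pi-E|\le\nu E
\]
on every block. We shall take $\nu$ small. On good blocks $E_\pi$ is a cubic polynomial whose coefficients are continuous in $\pi$, so we may also assume that it is strictly convex there.

\emph{Step 1: polygons made of good blocks.} Let $\G_{m,r}$ be the set of closed polygons made of $r$ good blocks of order $m$, numbered so that the first cluster starts with $A$. This set is compact and convex. On it $S_\pi$ is constant, $M$ is linear and $E_\pi$ is strictly convex. All three are invariant under the cyclic shift by $r_m$ blocks, where $r_m=1$ for even $m$ and $r_m=2$ for odd $m$. Define
\[
\Lambda_\pi=\min_{m\in\M}\ \min_{\G_{m,r_m}}\frac{S_\pi+E_\pi}M,\qquad\X_\pi=S_\pi+E_\pi-\Lambda_\pi M .
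\]
Averaging over the shifts shows that
\begin{equation}\label{closed}
\X_\pi\ge0\quad\text{on every }\G_{m,r}.
\end{equation}
Since $\Lambda_{\pi_0}=\Lambda$, we have $|\Lambda_\pi-\Lambda|\le\nu\Lambda$. By Lemma \ref{gap}(i), there is a constant $C_1$ such that
\begin{equation}\label{pert}
|\X_\pi-\X|\le C_1\nu(1+\X)\quad\text{on every block}.
\end{equation}

Let $p$ be a polygon attaining $\Lambda_\pi$. By \eqref{pert}, $\X(p)=O(\nu)$, so for small $\nu$ its blocks are $\epsilon/2$-close to ideal ones. The dilations $\lambda p$ with $\lambda$ near $1$ then consist of good blocks. The function $\lambda\mapsto\X_\pi(\lambda p)$ has its minimum value $0$ at $\lambda=1$, so it is $O((\lambda-1)^2)$. Traverse $\lambda p$ a total of $k$ times, where $k\lambda M(p)=2L$ and $\lambda=1+O(1/L)$. Lemma \ref{rep} gives, uniformly in $\pi\in\mathcal U$,
\begin{equation}\label{upper}
\min J\le2\Lambda_\pi L+O(1/L).
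\end{equation}

\emph{Step 2: minimizers have no bad blocks.} A \emph{connector} is a block obtained from an ideal one by sliding the two ends of its cluster along their edges, changing each coordinate by at most $\epsilon'$. Fix $\epsilon'<\epsilon$ so that all connectors have $\X\le\delta/16$. By \eqref{pert} and Lemma \ref{gap}(ii), for small $\nu$ we have:
\begin{itemize}
\item $\X_\pi\ge\delta/2$ on bad blocks;
\item $\X_\pi\ge0$ on blocks that are not $\epsilon'$-close to an ideal block;
\item $\X_\pi\le\delta/8$ on connectors.
\end{itemize}
Suppose that a configuration has $k\ge1$ bad blocks. Its good blocks form at most $k$ strings. From both ends of such a string, discard blocks until the first and last ones are $\epsilon'$-close to ideal blocks, or until nothing is left. This does not increase $\X_\pi$. If anything remains, one or two connectors close it up to a polygon in some $\G_{m,r}$. By \eqref{closed}, each string therefore has $\X_\pi\ge-\delta/4$. Hence
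\[
J-2\Lambda_\pi L\ge k\delta/2-k\delta/4\ge\delta/4 .
\]
For large $\gamma$, \eqref{upper} shows that this configuration is not a minimizer.

\emph{Step 3: periodicity.} The polygon of a minimizer now belongs to some $\G_{m,r}$. By Lemma \ref{rep}, it minimizes $E_\pi$ on the convex set $\G_{m,r}\cap\{M=2L\}$. This minimizer is unique, so it is invariant under the shift by $r_m$ blocks.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Take $\pi=\pi_0$ above, so that the polygon of a minimizer lies in $\G_{m,r}$ with $m\in\M$. Sum \eqref{good} over the blocks, and apply Jensen's inequality to the $2r$ ends and to the inner vertices. The mean values satisfy $T=\zeta+(m-1)h=L/r$. By Lemma \ref{emin}, $J\ge J(\Sigma_{m,r})$, with equality only if every block is regular of size $L/r$. So every minimizer is one of the $\Sigma_{m,r}$ with $m\in\M$. Since minimizers exist, the claim follows.
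\end{proof}

\section{Phase diagrams of 1-D global minimizers}\label{phase}

\subsection{The Ren--Wei matrix}

For \eqref{RW} with $a=b$, we have $\kappa=1/(1+3c)$ and $\theta=c/(1-c)$.

\begin{corollary}\label{cor}
Let $[f_{ij}]$ be given by \eqref{RW}, with $a=b$ and $c_{13}=c_{23}$.
\begin{enumerate}
\item For equal tensions,
\[
\M=\{1\}\ \text{ if }c<c_*,\qquad\M=\{2\}\ \text{ if }c_*<c<c^*,\qquad\M=\{3\}\ \text{ if }c>c^* .
\]
Here $c_*\approx0.184$ solves $81c^3+69c^2+55c=13$, and $c^*\approx0.572$ is the unique solution of $9e_2=16e_3$.
\item For equal volume fractions, $e_3=3-4/\sqrt3$, and $\M=\{2\}$ if and only if
\[
0.510\approx\frac{2-2\sqrt{e_3}}{2\sqrt{e_3}-1}<\frac{c_{12}}{c_{13}}<2\sqrt3-2 .
\]
\item For every $m\ge1$, if $2c_{13}=(m^3+1)c_{12}$ and $c$ is small enough, then $\M=\{m\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $u_m=e_m-\kappa$. For $m\ge2$, Lemma \ref{emin} gives
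\begin{equation}\label{um}
u_m=\min_{0\le\zeta\le1}\Big[\zeta^3+3\theta\zeta^2+\frac{(1-\zeta)^3}{(m-1)^2}\Big],\qquad\frac1{m^2}\le u_m\le\frac1{(m-1)^2}.
\end{equation}

(i) We must minimize $(m+1)^2e_m$. We have $u_1=(1+2c)/(1-c)$ and $u_2=(1+3c)/4$. Hence
\[
4(1-c)(1+3c)(4e_1-9e_2)=81c^3+69c^2+55c-13 .
\]
Next, $\rho_3=(1-c)/(1+3c+2\sqrt{1+3c^2})$, and \eqref{um} gives $du_3/dc=3\rho_3^2/(1-c)^2\le1/3$. So $16e_3-9e_2=7\kappa+16u_3-9u_2$ is strictly decreasing in $c$. It changes sign between $0.57$ and $0.58$.

It remains to exclude $m\ge4$. We have $\kappa>1/4$ and $16e_3\le16\kappa+4$. For $m\ge5$, $(m+1)^2e_m>36\kappa+1>16\kappa+4$. For $m=4$ it suffices to show that $9\kappa+25u_4>4$. If $c\le1/2$, this follows from $\kappa\ge2/5$ and $u_4\ge1/16$. If $c>1/2$, then $\theta>1$, and it follows from $u_4\ge\min_\zeta\,[3\zeta^2+(1-3\zeta)/9]=11/108$.

(ii) Here $\kappa=\theta=1/2$, $e_1=3$ and $e_2=1$. The two inequalities express that $m=2$ is better than $m=3$ and $m=1$. When $c_{12}/c_{13}\ge1/2$, the bounds $e_4\ge9/16$ and $e_m>1/2$ exclude $m=4$ and $m\ge5$.

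(iii) As $c\to0$, we have $\sigma_k^2e_k\to c_{12}^2(m^3+k)^2(1+k^{-2})$, which has its unique minimum at $k=m$. Only finitely many $k$ need to be compared, since $e_k>1/4$.
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}
\item By Theorem \ref{open}, each $W_m$ is the repetend of all global minimizers on a nonempty open set of parameters, for all large $\gamma$. For $ABC$, this set contains the point with equal volume fractions and equal tensions.
\item The example in \cite[Proposition 3.1]{XD} has equal tensions and $(a,b,c)=(0.14,0.43,0.43)$. The matrix \eqref{RW} is invariant under relabeling of the species, and $0.14<c_*$. So for large $\gamma$ the global minimizers in that example are exactly periodic repetitions of $ABAC$. No cyclic configuration is a minimizer there, whatever its layer widths.
\item Theorem \ref{main} determines the phase diagram along the symmetry axes of both panels of \cite[Figure 3]{XD}.
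\end{enumerate}
\end{remark}

\subsection{The Nakazawa--Ohta matrix}

We now prove Theorem \ref{NOthm}. No symmetry is available, but the long range term can be moved entirely onto the $A$ and $C$ layers. The splitting used below is similar in spirit to the sub-charge decomposition in \cite[Appendix A]{XD}. Put
\[
p=s_1-s_2,\quad q=s_3-s_2,\quad u=a+\tfrac b2,\quad v=c+\tfrac b2,\quad K=2uv+b .
\]
Then $u+v=1$ and $b<2\min\{u,v\}$. In the $(p,q)$ plane, the edges of types $A$, $C$ and $B$ have directions $(1,0)$, $(0,1)$ and $(-1,-1)$. The $A$ edges have total length $1$, and so do the $C$ edges.

\begin{lemma}\label{move}
For \eqref{NO}, the long range term equals $\frac{3\gamma}2\big(\int_AQ_A\,dp+\int_CQ_C\,dq\big)$, where
\[
Q_A=p^2+\frac{2bu}Kpq+\frac{2u^2}Kq^2,\qquad Q_C=q^2+\frac{2bv}Kpq+\frac{2v^2}Kp^2 .
\]
Let $R=2K/(2K-b^2)$, $u'=u-\frac b2(u-v)$ and $v'=1-u'$. Then
\begin{equation}\label{R}
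R<\frac{4-b}{4-2b}<\frac32,
\end{equation}
the forms $Q_A$ and $Q_C$ are positive definite, and
\begin{equation}\label{Q}
Q_A\ge\frac1R\max\Big\{p^2,\frac{(vp+uq)^2}{v'}\Big\},\qquad Q_C\ge\frac1R\max\Big\{q^2,\frac{(vp+uq)^2}{u'}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{field}, the long range term is
\[
\frac{3\gamma}{2K}\int_0^1\big[2vp^2+2uq^2+b(p+q)^2\big]\,dx .
\]
On $A$ and $C$ edges we have $dx=a\,dp$ and $dx=c\,dq$. The integrals of $d(p^3)$, $d(q^3)$ and $d\big((p+q)^3\big)$ around the polygon vanish, so
\begin{gather*}
\int_Bp^2dx=b\int_Ap^2dp,\qquad\int_Bq^2dx=b\int_Cq^2dq,\\
\int_B(p+q)^2dx=\frac b2\int_A(p+q)^2dp+\frac b2\int_C(p+q)^2dq .
\end{gather*}
Collecting terms gives the formula. From $4uv>b(2-b)$ we get $2K>4b-b^2$, which yields \eqref{R} and positive definiteness. The inverse of the matrix of $Q_A$ takes the values $R$ and $Rv'$ on the covectors $(1,0)$ and $(v,u)$. So \eqref{Q} for $Q_A$ is the Cauchy--Schwarz inequality. The case of $Q_C$ is symmetric.
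\end{proof}

A \emph{run} is a maximal string of $A$ and $C$ edges. Denote its total length by $\ell_*$, and put $I=\int_AQ_A\,dp+\int_CQ_C\,dq$, with the integrals taken over the run. An $A$ edge of length $\ell$ and midpoint $w$ contributes
\begin{equation}\label{edge}
\ell^3/12+\ell\,Q_A(w)
\end{equation}
to $I$, and likewise for a $C$ edge.

\begin{lemma}\label{run}
There is $\beta>1$, depending only on the volume fractions, such that every run with $m\ge2$ edges satisfies $I\ge\beta^2\ell_*^3/\big(3(m+1)^2\big)$.
\end{lemma}

\begin{proof}
Let $\ell$ and $k$ be the total lengths of the $A$ edges and of the $C$ edges in the run. Both $p$ and $q$ are monotone along it. By \eqref{Q} and \eqref{R},
\[
I\ge\frac{\ell^3+k^3}{12R}\ge\frac{\ell_*^3}{72}.
\]
This settles $m\ge4$, since then $3(m+1)^2\ge75$.

For $m=2,3$, the roles of $A$ and $C$ can be exchanged together with those of $u$ and $v$. So we may assume that the run is $ACA$, with lengths $\ell_1,k,\ell_3$, where $\ell_3=0$ if $m=2$. Let $\xi_1,\xi_2,\xi_3$ be the values of $vp+uq$ at the three midpoints. Put $\epsilon=(\ell_3-\ell_1)/\ell$ and $\bar\xi=(\ell_1\xi_1+\ell_3\xi_3)/\ell$. Then
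\[
\xi_3-\xi_1=\tfrac12(v\ell+2uk),\qquad\bar\xi-\xi_2=\tfrac\epsilon2(v\ell+uk).
\]
Moreover, $\ell_1^3+\ell_3^3=(1+3\epsilon^2)\ell^3/4$, and
\[
\ell_1\xi_1^2+\ell_3\xi_3^2=\ell\bar\xi^2+\frac{(1-\epsilon^2)\ell}4(\xi_3-\xi_1)^2,\qquad
\frac{\ell\bar\xi^2}{v'}+\frac{k\xi_2^2}{u'}\ge\frac{\ell k(\bar\xi-\xi_2)^2}{u'\ell+v'k}.
\]
Together with \eqref{Q} and \eqref{edge}, these relations give $I\ge\epsilon^2\Psi_2+(1-\epsilon^2)\Psi_3$, where
\begin{equation}\label{Psi}
\Psi_2=\frac{\ell^3+k^3}{12}+\frac{\ell k(v\ell+uk)^2}{4R(u'\ell+v'k)},\qquad
\Psi_3=\frac{\ell^3}{48}+\frac{k^3}{12}+\frac{\ell(v\ell+2uk)^2}{16Rv'}.
\end{equation}
For $m=2$ we have $\epsilon^2=1$. The claim now follows from Lemma \ref{elem}, by homogeneity and by compactness of the segment $\{\ell,k\ge0,\ \ell+k=1\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{NOthm}]
Write $\sigma=c_{12}=c_{23}$. The polygon of the stated $ABCB$ configuration visits $(-d,0)$, $(d,0)$, $(0,-d)$, $(0,d)$ in turn, with $d=1/(2n)$. By Lemma \ref{move} and \eqref{edge}, its energy is $4\sigma n+\gamma/(4n^2)$. Hence
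\begin{equation}\label{up2}
\min J\le3(\sigma^2\gamma)^{1/3}+O(\gamma^{-1/3}).
\end{equation}

A run with $m$ edges carries a tension of at least $(m+1)\sigma$. By the inequality of arithmetic and geometric means, for every $y>0$,
\[
\sigma y+\frac{\gamma\ell_*^3}{2y^2}\ge\frac32(\sigma^2\gamma)^{1/3}\ell_* .
\]
For $m=1$ we use this with $y=2$ and \eqref{edge}. For $m\ge2$ we use it with $y=(m+1)/\beta$ and Lemma \ref{run}. Thus every run contributes at least $\frac32(\sigma^2\gamma)^{1/3}\ell_*$ to $J$, and a run with $m\ge2$ contributes at least $3\sigma(1-1/\beta)$ more. The lengths $\ell_*$ add up to $2$. By \eqref{up2}, a minimizer for large $\gamma$ therefore has no interface between $A$ and $C$.

Its short range term is then $2\sigma(n_1+n_3)$, where $n_1$ and $n_3$ are the numbers of $A$ and $C$ layers. If $c_{13}=2\sigma$, this formula holds for every configuration. By \eqref{edge} and convexity,
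\[
J\ge\sum_{i=1,3}\Big(2\sigma n_i+\frac\gamma{8n_i^2}\Big)\ge\min_{n\in\mathbb N}\Big(4\sigma n+\frac\gamma{4n^2}\Big).
\]
Equality forces all $A$ edges to have length $1/n_1$, all $C$ edges to have length $1/n_3$, and all of them to be centered at the origin. Then $p-q$ goes from $-1/(2n_1)$ to $1/(2n_1)$ on each $A$ edge, and from $1/(2n_3)$ to $-1/(2n_3)$ on each $C$ edge. It is constant on $B$ edges. So $A$ and $C$ alternate, $n_1=n_3$, and the polygon is the one described above.
\end{proof}

For equal tensions, Theorem \ref{NOthm} proves the whole upper panel of \cite[Figure 4]{XD}. The pattern $ABCB$ is also the lamellar pattern observed by Mogi et al.\ \cite{Mo}.

\section{Discussion}\label{discussion}

Our results do not give the complete phase diagram. Away from a neighborhood of the symmetric parameters and from the setting of Theorem \ref{NOthm}, we make no claim about the minimizers, or even about their periodicity. In the borderline case $c_{12}=2c_{13}$, Theorem \ref{main} gives the sharp lower bound but does not classify the minimizers.

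The thresholds $\gamma_0$ and the neighborhoods $\mathcal U$ come from compactness and are not explicit. Some restriction on $\gamma$ is necessary: under strict triangle inequalities, minimizers have only three layers when $\gamma$ is small. It would be interesting to describe the transitions at moderate $\gamma$, and to decide when the stacks found here remain optimal in two and three dimensions.

\appendix
\section{Two elementary inequalities}\label{app}

\begin{lemma}\label{elem}
If $\ell,k\ge0$ and $\ell+k=1$, then the functions in \eqref{Psi} satisfy $\Psi_2>1/27$ and $\Psi_3>1/48$.
\end{lemma}

\begin{proof}
Put $r=\ell-k$ and $s=u-v$. The inequality $\Psi_2>1/27$ is equivalent to
\begin{equation}\label{A1}
27(1-r^2)(1-sr)^2>2R\big(1+(1-b)sr\big)(7-27r^2).
\end{equation}
This is clear if $27r^2\ge7$, so assume $27r^2<7$. If $sr\le0$, then \eqref{A1} follows from $2R<3$. Otherwise we may assume $s,r>0$, since \eqref{A1} involves only $sr$ and $r^2$. As $b<1-s$, \eqref{R} gives $2R<(3+s)/(1+s)$. It therefore suffices to prove that
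\[
27(1-r^2)\,g(s)\ge7-27r^2,\qquad g(s)=\frac{(1+s)(1-sr)^2}{(3+s)(1+sr)} .
\]
The derivative
\[
(\log g)'=\frac2{(1+s)(3+s)}-\frac{r(3+sr)}{1-s^2r^2}
\]
is decreasing on $[0,1]$, so we only need to check $s=0$ and $s=1$. The first case reads $9(1-r^2)\ge7-27r^2$. The second follows from
\[
27(1-r)^3-2(7-27r^2)=(1-3r)^2(13-3r)\ge0 .
\]

The inequality $\Psi_3>1/48$ is clear for $\ell=0$. For $\ell>0$ and $\lambda=k/\ell$, it is equivalent to
\[
(v+2u\lambda)^2>Rv'\,(\lambda+\lambda^2-\lambda^3).
\]
If $u\ge v$, then $b<2v$ gives $v'\le2uv$. The right side is then at most $3uv\cdot\frac54\lambda$, while the left side exceeds $4uv\lambda$. If $u<v$, then $v'<v$, and $b<2u$ gives $R<1/v$. Hence $Rv'<1$. In this case $v+2u\lambda=1+u(2\lambda-1)$ with $u<1/2$, so
\[
(v+2u\lambda)^2\ge\min\big\{1,(\lambda+\tfrac12)^2\big\}\ge\lambda+\lambda^2-\lambda^3 .
\]
Since the left side is positive, the strict inequality follows.
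\end{proof}

\end{document}
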